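# Half a Count per Cell: A Sharp Threshold for Exact Inference from Differentially Private Tables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sensitive categorical data are often published only through noisy answers to linear queries, such as overlapping marginals. Exact inference about the population then depends on a likelihood that sums over all possible confidential tables. This likelihood is generally regarded as intractable.

We study the Gaussian mechanism on $n$ records, with $\delta\le 1/n$ and $\epsilon$ below an absolute constant. We prove that the likelihood becomes log-concave in the unknown cell probabilities once $1/2+O(\epsilon)$ pseudo-counts are added to each cell. This holds for every set of queries, every table size and every output. Hence the posterior under a Dirichlet($\beta$) prior is log-concave when $\beta>3/2$ and $\epsilon$ is small enough. A simple Gibbs sampler then has relaxation time $O(n^2)$. Posterior modes, Bayes factors and a goodness of fit test with nearly optimal average power can all be computed in polynomial time.

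The constant $3/2$ is sharp. For $1\le\beta<3/2$, which includes maximum likelihood, it is NP-hard to approximate the maximum of the posterior even within an exponential factor. The amount of noise that we assume is also necessary for log-concavity, up to a constant factor.

## 1 Introduction

An analyst who receives differentially private counts faces two sources of randomness: the sampling of individuals and the noise that protects them. Gaboardi, Lim, Rogers and Vadhan [GLRV16] showed that chi-squared tests lose their significance guarantees when the second source is ignored. While building corrected tests, they wrote down the full likelihood of a noisy table. They found it too expensive to maximize and used a two-step heuristic instead.

The difficulty is greater when the release consists of many overlapping marginals. The likelihood is then a sum of exponentially many terms with no useful factorization. A normal approximation need not apply, since there may be more cells and queries than individuals. We ask when exact likelihood-based inference is nevertheless feasible.

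### 1.1 Contributions

Our main result (Theorem 5.5) concerns the exact likelihood $L(\mathbf p)$ of an arbitrary Gaussian release of linear queries. It states that
$$L(\mathbf p)\prod_j p_j^{\,1/2+C\epsilon}\quad\text{is log-concave in the cell probabilities }\mathbf p,$$
where $C$ is an absolute constant. Together with Sections 6 and 7, this gives the following picture for Dirichlet($\beta$) priors and small $\epsilon$.

| Prior | Posterior density | Computation |
|---|---|---|
| $\beta<1$ | unbounded | the evidence is NP-hard to approximate |
| $1\le\beta<3/2$ | not always log-concave | the maximum is NP-hard to approximate |
| $\beta>3/2$ | always log-concave | sampling, evidence and maximization take polynomial time |

The number $1/2$ can be guessed from the normal approximation, whose density contains a covariance determinant raised to the power $-1/2$. The work lies in controlling everything this approximation omits, uniformly in the dimension and the output. We view the likelihood as a Laplace integral at temperature $-1$ and expand the corresponding integral at positive temperature to order $\log n$. A Langevin diffusion bounds the coefficients. We then show that the truncated series, evaluated at $-1$, nearly satisfies the same positive recursion as the likelihood.

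We make no attempt to optimize constants. The bound on $\epsilon$ that the proof gives is far below the values used in practice.

## 2 Related Work

Williams and McSherry [WM10] proposed inference through the marginal likelihood of a private release and identified the computational obstacle. Later methods denoise before estimating [KS16, GLRV16] or use normal and large-sample approximations [BS18, ACM26]. Ju, Awan, Gong and Rao [JAGR22] target the exact posterior by imputing the confidential records, and prove ergodicity results for their chain. Our sampler is a collapsed Gibbs version of that idea. We know of no earlier polynomial-time guarantee for an unknown population and arbitrary queries in growing dimension.

The closest structural result concerns noise added separately to each cell. There the likelihood is a Lorentzian polynomial, and hence log-concave, by the theorem of Brändén and Huh on M-convex functions [BH20]. Section 7 shows that this fails for overlapping queries. Adding one half to each cell is familiar as a bias correction [Fir93]. Here it marks a computational threshold.

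When the records are binary and their distributions are known, their posterior is an Ising model with a negative semidefinite interaction. Koehler, Lee and Risteski [KLR22] sample such models in time exponential in the absolute value of the trace. Mikulincer and Sohn [MS25] prove fast mixing with one large negative eigenvalue. Neither work treats an unknown population.

Our expansion belongs to the saddlepoint tradition [Dan54]; see [Kat25] for high-dimensional results. Two ideas come from physics: generating a perturbation series by a Langevin equation [PW81], and expanding at a fixed mean [Ple82]. The passage from covariance bounds to a spectral gap follows the spectral independence method [ALO20].

## 3 Differential Privacy Preliminaries

A database consists of $n\ge2$ records $Y_1,\dots,Y_n\in[d]$, and $n$ is public. Its table of counts is $\mathbf X\in\mathbb N^d$.

**Definition 3.1** ([DMNS06]). A mechanism $\mathcal M$ is $(\epsilon,\delta)$-differentially private if $\Pr[\mathcal M(Y)\in S]\le e^\epsilon\Pr[\mathcal M(Y')\in S]+\delta$ for all events $S$ and all databases $Y,Y'$ that differ in one record.

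A set of $m$ linear queries is a matrix $A\in\mathbb R^{m\times d}$ with columns $a_1,\dots,a_d$. Its sensitivity is $\Delta=\max_{i,j}|a_i-a_j|$, where $|\cdot|$ is the Euclidean norm. The Gaussian mechanism releases
$$\mathbf W=A\mathbf X+\sigma \mathbf Z,\qquad \mathbf Z\sim N(0,I_m).$$

**Lemma 3.2** ([DKMMN06]). For $\epsilon\in(0,1)$ and $\sigma=\Delta\sqrt{2\ln(2/\delta)}/\epsilon$, this release is $(\epsilon,\delta)$-differentially private.

This is the calibration used in [GLRV16]. When $\delta\le1/n$ it implies
$$\sigma\ \ge\ \Delta\sqrt{\ln n}\,/\,\epsilon,\tag{1}$$
which is our only assumption on the release.

## 4 Likelihood Preliminaries

The records are drawn independently from an unknown probability vector $\mathbf p$. For $k$ records, the likelihood of the output $\mathbf w$ is, up to a constant,
$$L_k(\mathbf p,\mathbf w)=\mathbb E\exp\big(-|\mathbf w-A\mathbf X|^2/2\sigma^2\big),\qquad \mathbf X\sim\mathrm{Multinomial}(k,\mathbf p).$$
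It satisfies
$$L_k(\mathbf p,\mathbf w)=\sum_jp_jL_{k-1}(\mathbf p,\mathbf w-a_j).\tag2$$
The $j$th term divided by the sum is $\Pr[Y_1=j\mid\mathbf p,\mathbf w]$. Given also $Y_1=j$, the other records follow the conditional law for $k-1$ records and output $\mathbf w-a_j$.

Under a Dirichlet$(\beta_1,\dots,\beta_d)$ prior, the posterior density of $\mathbf p$ is proportional to
$$\Pi(\mathbf p)=L_n(\mathbf p,\mathbf w)\prod_jp_j^{\beta_j-1}.$$
We write Dirichlet($\beta$) when all $\beta_j$ equal $\beta$. The *evidence* is the prior mean of $L_n(\mathbf p,\mathbf w)$.

**Lemma 4.1.** Let $\mathbf p>0$, $\mu=\mathbb E[\mathbf X\mid\mathbf p,\mathbf w]$ and $g\in\mathbb R^d$. Along the line $p_j(1+\tau g_j)$,
$$\frac{d^2}{d\tau^2}\ln \Pi\,\Big|_{\tau=0}=\mathrm{Var}(g\cdot \mathbf X\mid\mathbf p,\mathbf w)-\sum_j(\mu_j+\beta_j-1)g_j^2 .$$

*Proof.* Moving along the line multiplies the polynomial $L_n$ by $\mathbb E[\prod_j(1+\tau g_j)^{X_j}\mid \mathbf p,\mathbf w]$. Take logarithms and differentiate twice. ∎

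We also need two standard Gaussian inequalities. A *polynomial of degree at most $l$* in a Brownian motion $B$ is an element of the sum of its Wiener chaoses of orders $0,\dots,l$. We write $D_\tau$ for the Malliavin derivative.

**Lemma 4.2** ([Jan97], [Pis86]). Let $F$ be a vector-valued polynomial of degree at most $l$ in $B$, and let $B'$ be an independent copy of $B$.

1. $\|F\|_{L^4}\le3^{l/2}\|F\|_{L^2}$.
2. For every seminorm $|\cdot|_*$ and every $\varrho\ge1$,
$$\big\||F-\mathbb EF|_*\big\|_{L^\varrho}\le\frac\pi2\Big\|\,\Big|\int D_\tau F\,dB'_\tau\Big|_*\Big\|_{L^\varrho}.$$

## 5 Log-Concavity of the Posterior

Assume (1) and rescale so that $\sigma=1$. Set
$$\eta=\frac{\epsilon}{\sqrt{\ln n}},\qquad T=2\lceil2\log_2n\rceil,\qquad N=8T,\qquad\gamma=\eta\sqrt N,\qquad\zeta=\gamma n^{-4}.$$
Then $\Delta\le\eta\le\gamma=O(\epsilon)$. In this section $C$ and $O(\cdot)$ denote absolute constants unless we say otherwise, and $\epsilon$ is below a sufficiently small absolute constant $\epsilon_0$.

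Fix $\mathbf p>0$. For $s\in\mathbb R^m$ define
$$K(s)=\ln\sum_jp_je^{a_j\cdot s},\qquad q_j(s)=p_je^{a_j\cdot s-K(s)},\qquad U_{k,\mathbf w}(s)=\tfrac12|s|^2+kK(s)-\mathbf w\cdot s .$$
Fourier inversion writes $L_k$ as an integral of $e^{U_{k,\mathbf w}}$ over imaginary $s$. This motivates the construction below, although we never estimate that oscillatory integral.

### 5.1 A Truncated Laplace Expansion

A *potential* is a function $U(s)=\frac12|s|^2+tK(s)+(\text{an affine function})$ with real $t\in[0,n]$. It satisfies $\nabla^2U\succeq I$, and its derivatives of order at least two are bounded. For $\lambda\neq0$ and $y\in\mathbb R^m$, let $\langle\cdot\rangle$ denote expectation under the density proportional to $e^{(y\cdot s-U(s))/\lambda^2}$. Put
$$\mathcal F(\lambda,y)=\lambda^2\ln\int e^{(y\cdot s-U(s))/\lambda^2}\frac{ds}{(2\pi\lambda^2)^{m/2}}.$$

Substitute $s=(\nabla U)^{-1}(y)+\lambda s'$ and differentiate under the integral. This shows that $\mathcal F$ extends smoothly to $\lambda=0$ and is even in $\lambda$. The same holds for $\langle f\rangle$ whenever $f$ is smooth with derivatives of polynomial growth.

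We have $\nabla_y\mathcal F=\langle s\rangle$, which equals $(\nabla U)^{-1}(y)$ at $\lambda=0$. By the implicit function theorem there is a smooth function $y(\lambda,\theta)$, defined near $\lambda=0$, for which $\langle s\rangle=\theta$. **From now on we always use this value of $y$.** Define $\Gamma_U(\lambda,\theta)=y\cdot\theta-\mathcal F(\lambda,y)$ and
$$[f,f']=\big(\langle ff'\rangle-\langle f\rangle\langle f'\rangle\big)/\lambda^2 .$$

For a family of potentials $U+c\chi$, all these functions are jointly smooth in $(\lambda,\theta,c)$. Differentiating the integrals and the constraint $\langle s\rangle=\theta$ gives
$$d\Gamma=y\cdot d\theta+\langle\chi\rangle dc,\qquad dy=[s,s]^{-1}\big(d\theta+[s,\chi]dc\big),\qquad d\langle f\rangle=[f,s]\,dy-[f,\chi]\,dc.\tag3$$

For a smooth even function $G(\lambda)$, let $\mathcal TG$ be its Taylor polynomial of degree $T$ at $0$, evaluated at $\lambda^2=-1$. The operator $\mathcal T$ is linear and commutes with derivatives in $\theta$ and $c$.

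### 5.2 Bounding the Coefficients

Fix a potential $U$ and a point $\theta$. Put
$$\bar q_j=q_j(\theta),\qquad H=\nabla^2U(\theta),\qquad r_j=H^{-1/2}\Big(a_j-\sum_i\bar q_ia_i\Big),\qquad x=H^{1/2}(s-\theta).$$
Then
$$|r_j|\le\eta,\qquad\sum_j\bar q_jr_j=0,\qquad t\sum_j\bar q_jr_jr_j^\top=I-H^{-1}\preceq I.\tag4$$
Let $\varphi(x)=\sum_j\bar q_je^{r_j\cdot x}$ and $\omega_j(x)=e^{r_j\cdot x}/\varphi(x)=q_j(s)/\bar q_j$.

In the coordinate $x$, the gradient of $U$ is a constant plus $x+\Phi(x)$, where $\Phi(0)=0$ and
$$R(x):=\nabla\Phi(x)=\sum_{i,j}\big(\omega_i(x)\omega_j(x)-1\big)v_{ij}v_{ij}^\top,\qquad v_{ij}=\sqrt{t\bar q_i\bar q_j/2}\,(r_i-r_j).\tag5$$
By (4), $\sum v_{ij}v_{ij}^\top\preceq I$ and $\sum|v_{ij}|^2\le n$.

**A Langevin representation.** Under $\langle\cdot\rangle$, the vector $x$ has mean zero. So does the gradient of its log-density. Its law is therefore the stationary law of the diffusion
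$$dz=-\big(z+\Phi(z)-\mathbb E\Phi(z)\big)\,d\tau+\sqrt2\lambda\,dB.$$
The stationary solution satisfies
$$z(\tau)=\lambda z_1(\tau)-\int_{-\infty}^\tau e^{\tau'-\tau}\big(\Phi(z(\tau'))-\mathbb E\Phi(z(\tau'))\big)d\tau',\tag6$$
where $z_1(\tau)=\sqrt2\int_{-\infty}^\tau e^{\tau'-\tau}dB_{\tau'}$ is standard normal.

Since $\Phi$ vanishes to second order at $0$, equation (6) has a unique formal solution $\sum_{l\ge1}\lambda^lz_l(\tau)$. Each $z_l$ is stationary, **has mean zero**, and is a polynomial of degree at most $l$ in $B$.

The true solution is $O(\lambda)$ in every $L^\varrho$, by strong log-concavity. Inserting its expansion to order $l$ into (6) yields its expansion to order $l+1$. Hence the formal solution is its asymptotic expansion in every $L^\varrho$. The constants in this argument may depend on $U$ and $m$. We use it only to identify the Taylor series of $\langle f(x)\rangle$ with the formal series $\mathbb Ef(z(0))$.

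From now on $z$ denotes the formal series, taken at time $0$ unless a time is shown.

**Notation.** Consider a series $F=\sum F_l\lambda^l$ in which $F_l$ is a polynomial of degree at most $l$ in $B$. We write
$$F\prec b\quad\text{if}\quad\|F_l\|_{L^2}\le Cb\,(C\gamma)^l\quad\text{for }0\le l\le2T.$$
By Lemma 4.2(1), $F\prec b$ and $F'\prec b'$ imply $FF'\prec bb'$. We apply this rule only to products of boundedly many factors, so the constants remain absolute.

For cells $i,j$ define the seminorm
$$|x|_{ij}=\Big(|r_i\cdot x|^N+|r_j\cdot x|^N+\sum_{j'}\bar q_{j'}|r_{j'}\cdot x|^N\Big)^{1/N}.$$
Call $f$ *tame* (for $i,j$) if, for every $h\le N$, its Taylor term of degree $h$ comes from an $h$-linear form bounded by $\prod_{e=1}^h C|x^e|_{ij}$.

The functions $e^{r_i\cdot x}$ and $e^{r_j\cdot x}$ are tame, and so is $\varphi$ by Hölder's inequality. Substitution into power series shows that the following are also tame:

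- $\ln\varphi$, and $\varphi^c$ and $e^{cr_j\cdot x}$ for $|c|\le2$;
- $u$, $(e^u-1)/u$ and $(e^u-1-u)/u^2$, where $u=r_j\cdot x$;
- products of boundedly many tame functions.

**Lemma 5.1.** The following hold uniformly in $U$, $\theta$, $m$ and $d$.

1. If $f$ is tame, then $f(z)\prec1$.
2. If $f$ is smooth and $\nabla f(z)\prec b$, then $f(z)-\mathbb Ef(z)\prec b/\gamma$. In particular, $v\cdot z\prec|v|/\gamma$ for every vector $v$.

*Proof.* All orders $l$ below are at most $2T=N/4$. Differentiating (6) gives, for $\tau>0$,
$$D_{-\tau}z=\sqrt2\,\lambda e^{-\tau}J(\tau),\qquad J(\tau)=\sum_{h\ge0}(-1)^h\!\!\int_{0>\tau_1>\dots>\tau_h>-\tau}\!\!R(z(\tau_1))\cdots R(z(\tau_h))\,d\tau_1\cdots d\tau_h.$$
For $l\ge1$, let $\rho_l$ be the $L^{N/l}$ norm of the operator norm of the $l$th coefficient of $R(z)$. Define
$$\rho(\lambda)=\sum_{l\ge1}\rho_l\lambda^l,\qquad\sum_{l\ge0}\kappa_l\lambda^l=\frac1{1-\rho(\lambda)},\qquad \mathcal J_l=\Big(\int_0^\infty2e^{-2\tau}\|J_l(\tau)\|_{\rm op}^2\,d\tau\Big)^{1/2}.$$
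We have $\int_0^\infty2e^{-2\tau}(\tau^h/h!)^2d\tau=\binom{2h}h4^{-h}\le1$. Stationarity and the inequalities of Hölder and Minkowski therefore give
$$\mathcal J_0=1,\qquad\|\mathcal J_l\|_{L^{N/l}}\le\kappa_l.\tag7$$

Given $B$, the vector $\int D_\tau z_l\,dB'_\tau$ is centered Gaussian with covariance at most $\mathcal J_{l-1}^2I$. Moments of a seminorm increase with the covariance, and $\mathbb Ez_l=0$. So Lemma 4.2(2) gives, for every seminorm,
$$\big\||z_l|_*\big\|_{L^{N/l}}\le2\kappa_{l-1}\big\||\mathbf Z|_*\big\|_{L^N},\qquad \mathbf Z\sim N(0,I_m).\tag8$$

We now choose a seminorm that controls $R$. For real numbers $c_{ij}$, a unit vector $v$ and $\varrho\ge1$, the bound $\sum(v_{ij}\cdot v)^2\le1$ gives
$$\Big|\sum c_{ij}(v_{ij}\cdot v)^2\Big|\le\Big(\sum|c_{ij}|^\varrho|v_{ij}|^2\Big)^{1/\varrho}.$$
Let $C_0$ be a tameness constant for all the $\omega_i\omega_j$, and set
$$|x|_*=C_0\Big(\sum_{i,j}|v_{ij}|^2|x|_{ij}^N\Big)^{1/N}.$$
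Apply the preceding inequality to (5) with $\varrho=N/h$, followed by Hölder's inequality. This shows that the Taylor term of $R$ of degree $h$ comes from an $h$-linear map with operator norm at most $\prod_e|x^e|_*$. Moreover $\mathbb E|\mathbf Z|_{ij}^N\le3\gamma^N$ and $n\le2^N$, so $\||\mathbf Z|_*\|_{L^N}\le4C_0\gamma$.

Let $\nu(\lambda)=\sum_{l\ge1}\||z_l|_*\|_{L^{N/l}}\lambda^l$. Comparing series coefficient by coefficient, Hölder's inequality and (8) give
$$\rho\le\frac\nu{1-\nu},\qquad\nu\le\frac{8C_0\gamma\lambda}{1-\rho}\le\frac{8C_0\gamma\lambda}{1-2\nu}.$$
By induction on the order, $\nu$ is dominated by the solution of $\nu=8C_0\gamma\lambda/(1-2\nu)$ that vanishes at $0$. Its coefficients are rescaled Catalan numbers, and it follows that
$$\kappa_l\le(64C_0\gamma)^l.\tag9$$

For part 1, (8) and (9) give $\||z_l|_{ij}\|_{L^{N/l}}\le(C\gamma)^l$. The $l$th coefficient of $f(z)$ is a sum over the $2^{l-1}$ compositions of $l$. Hölder's inequality bounds each term by $(C\gamma)^l$.

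For part 2, the chain rule and Lemma 4.2(2) bound the standard deviation of the $l$th coefficient of $f(z)$ by
$$2\sum_{l'+l''=l-1}\|(\nabla f(z))_{l'}\|_{L^4}\|\mathcal J_{l''}\|_{L^4}\le Cb\,(C\gamma)^{l-1}.\qquad∎$$

### 5.3 Recovering the Likelihood

Call a deterministic series *bounded* if its $l$th coefficient has norm at most $C(C\gamma)^l$ for all $l\le T$. For matrices we use the operator norm. Products of bounded series are bounded. For bounded even series $F$ and $G$,
$$\|\mathcal T(FG)-\mathcal TF\,\mathcal TG\|\le\sum_{l>T}C(l+1)(C\gamma)^l=O(\zeta).\tag{10}$$

If $f$ and $f'$ are tame, Lemma 5.1 shows that $\langle f\rangle$, $[f,f']$, $[x,f]$ and $[x,x]$ are bounded. The series $[x,x]$ starts with $I$, so its inverse is bounded too. By (3),
$$\nabla_\theta^2\,\mathcal T\Gamma_U=H^{1/2}\,\mathcal T\big([x,x]^{-1}\big)\,H^{1/2}\succeq I/2 .$$
Hence $\mathcal T\Gamma_U$ has a unique minimizer $\theta_U$, characterized by $\mathcal Ty=0$. Define
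$$\ell(U)=\mathcal T\Gamma_U(\theta_U),\qquad\Lambda_U(f)=\mathcal T\langle f\rangle\ \text{ at }\theta=\theta_U.$$

**Lemma 5.2.** Let $f=q_j$ or $f=q_iq_j$, and suppose that $U$ and $U+\ln f$ are potentials. Then $\Lambda_U(f)=f(\theta_U)(1+O(\gamma))$, and
$$\ell(U+\ln f)=\ell(U)+\ln\Lambda_U(f)+O(\zeta).$$

*Proof.* Let $\chi=\ln f$. For $c\in[0,1]$, write $\theta_c$, $\ell_c$ and $\Lambda_c$ for the objects attached to the potential $U+c\chi$. They are differentiable in $c$, and (3) gives $\ell_c'=\Lambda_c(\chi)$.

The function $(f/f(\theta_c))^{1-c}$ is tame at $\theta_c$. Therefore
$$M(c):=\Lambda_c(f^{1-c})=f(\theta_c)^{1-c}(1+O(\gamma)),$$
which at $c=0$ is the first claim.

Now fix a value of $c$. Freeze the coordinate $x$ and the tame function $\psi=(f/f(\theta_c))^{1-c}$ at this value. Note that $\chi-\chi(\theta_c)$ is also tame. Let $\dot\theta$ be the derivative of $\theta_c$ in the coordinate $x$. Differentiating $\mathcal Ty=0$ and using (3) gives
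$$\mathcal T([x,x]^{-1})\,\dot\theta+\mathcal T([x,x]^{-1}[x,\chi])=0.$$
By (10), $\dot\theta=-\mathcal T[x,\chi]+O(\zeta)$. Using (3) again,
$$\frac d{dc}\Lambda_c(\psi)=\mathcal T\big([\psi,x][x,x]^{-1}\big)\dot\theta+\mathcal T\big([\psi,x][x,x]^{-1}[x,\chi]\big)-\mathcal T[\psi,\chi].$$
By (10), the first two terms cancel up to $O(\zeta)$. Since $\mathcal T$ evaluates at $\lambda^2=-1$, the last term equals $\mathcal T(\lambda^2[\psi,\chi])$ up to one coefficient of size $C(C\gamma)^{T+2}=O(\zeta)$. One more use of (10) gives
$$\frac d{dc}\Lambda_c(\psi)=\Lambda_c(\psi\chi)-\Lambda_c(\psi)\Lambda_c(\chi)+O(\zeta).$$

In $M'(c)$, the first term on the right cancels the contribution from differentiating the exponent $1-c$. Thus $(\ln M)'=-\ell_c'+O(\zeta)$. Integrate over $[0,1]$ and use $M(1)=1$. ∎

**Corollary 5.3.** Let $2\le k\le n$, $U=U_{k,\mathbf w}$ and $\bar q_j=q_j(\theta_U)$. For $k$ records, conditionally on $\mathbf p$ and $\mathbf w$,
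$$\Pr[Y_1=j]=\Lambda_U(q_j)+O(n\zeta)\bar q_j,\qquad\Pr[Y_1=i,Y_2=j]=\Lambda_U(q_iq_j)+O(n\zeta)\bar q_i\bar q_j.$$

*Proof.* Put $\tilde L_k(\mathbf w)=e^{\ell(U_{k,\mathbf w})}$ for $0\le k\le n$. For $k\ge1$ we have $U_{k,\mathbf w}+\ln q_j=U_{k-1,\mathbf w-a_j}+\ln p_j$. So Lemma 5.2 says that
$$p_j\tilde L_{k-1}(\mathbf w-a_j)=e^{O(\zeta)}\Lambda_U(q_j)\tilde L_k(\mathbf w).\tag{11}$$
The numbers $\Lambda_U(q_j)$ are positive and sum to one. Hence $\tilde L$ satisfies the recursion (2) up to a factor $e^{O(\zeta)}$.

A Gaussian integral gives $\tilde L_0(\mathbf w)=e^{-|\mathbf w|^2/2}=L_0$. By induction, $\tilde L_k=e^{O(n\zeta)}L_k$ for all $\mathbf w$ and all $k\le n$. The first claim now follows from (11). The second follows in the same way from Lemma 5.2 with $f=q_iq_j$. ∎

### 5.4 Covariance of the Confidential Counts

Poisson counts have variance equal to their mean. The next theorem says that conditioning on the release can exceed this benchmark by only about one half per cell.

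**Theorem 5.4.** Assume (1) with $\epsilon\le\epsilon_0$. For every $A$, $\mathbf w$ and $\mathbf p>0$, and every number of records $k\le n$,
$$\mathrm{Cov}(\mathbf X\mid\mathbf p,\mathbf w)\preceq\mathrm{Diag}\Big(\mu_j+\min\Big\{\frac12+C\epsilon,\ \frac{C\epsilon\,\mu_j}{\ln n}\Big\}\Big),\qquad\mu=\mathbb E[\mathbf X\mid\mathbf p,\mathbf w].$$

*Proof.* The case $k\le1$ is immediate, so let $k\ge2$. Use the notation of Section 5.2 at $U=U_{k,\mathbf w}$ and $\theta=\theta_U$. Put $u_j=\sqrt{k\bar q_j}\,r_j$ and $\pi_j=|u_j|^2$. By (4),
$$\sum_ju_ju_j^\top\preceq I,\qquad\pi_j\le\min\{1,k\bar q_j\eta^2\},\qquad\sum_j\pi_j\le k\eta^2.\tag{12}$$
Lemma 5.2 and Corollary 5.3 also give $k\bar q_j\le2\mu_j$.

Fix $g\in\mathbb R^d$ and let $Q=k\sum_jg_jq_j(s)$. By exchangeability of the records,
$$\mathcal V:=\mathrm{Var}(g\cdot\mathbf X)-\sum_j\mu_jg_j^2=k(k-1)\,\mathrm{Cov}(g_{Y_1},g_{Y_2})-k(\mathbb Eg_{Y_1})^2.$$
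Apply Corollary 5.3 and (10). The errors total $O(n\zeta)\,k^2(\sum\bar q_j|g_j|)^2$, so
$$\mathcal V=\Big(1-\frac1k\Big)\mathcal T\big(\langle Q^2\rangle-\langle Q\rangle^2\big)-\frac{\Lambda_U(Q)^2}k+O\Big(\frac\gamma{n^2}\Big)\sum_j\mu_jg_j^2.\tag{13}$$

Define
$$\bar g=\sum_j\bar q_jg_j,\qquad \tilde g_j=g_j-\bar g,\qquad v=k\sum_j\bar q_j\tilde g_jr_j,\qquad\|\tilde g\|_\pi^2=\sum_j\pi_j\tilde g_j^2,\qquad S=|v|+\|\tilde g\|_\pi.$$
Then $Q=k\bar g+\Psi/\varphi$, where
$$\Psi(x)=v\cdot x+k\sum_j\bar q_j\tilde g_j\,(e^{r_j\cdot x}-1-r_j\cdot x).$$

*Coefficient bounds.* Lemma 5.1 and the product rule give
$$e^{r_j\cdot z}-1\prec|r_j|/\gamma,\qquad e^{r_j\cdot z}-1-r_j\cdot z\prec|r_j|^2/\gamma^2.$$
By (12), $\sum\pi_j|\tilde g_j|\le\sqrt k\,\eta\|\tilde g\|_\pi$. Since $\eta\le\gamma$, we obtain $\Psi(z)\prec\sqrt k\,S/\gamma$.

Next, (12) implies $|\sum c_ju_j|^2\le\sum c_j^2$ for all real $c_j$. Applying this to each coefficient gives
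$$\nabla\Psi(z)=v+\sum_j\sqrt{k\bar q_j}\,\tilde g_j(e^{r_j\cdot z}-1)u_j\prec\frac S\gamma,\qquad\nabla\varphi(z)=\frac1k\sum_j\sqrt{k\bar q_j}\,(e^{r_j\cdot z}-1)u_j\prec\frac1{\sqrt k}.$$
Therefore $\nabla Q=\nabla\Psi/\varphi-\Psi\nabla\varphi/\varphi^2$ satisfies $\nabla Q(z)\prec S/\gamma$. Write $Q(z)-\mathbb EQ(z)=\sum_lF_l\lambda^l$. By Lemma 5.1(2),
$$\|F_l\|_{L^2}\le C^l\gamma^{l-2}S\qquad(2\le l\le T).\tag{14}$$

*The first two coefficients.* We have $F_1=v\cdot z_1$, so $\mathbb EF_1^2=|v|^2$. Also
$$F_2=v\cdot z_2+\tfrac12\big(z_1^\top Gz_1-\mathrm{Tr}\,G\big),\qquad G=\nabla^2Q(0)=\sum_j\tilde g_ju_ju_j^\top.$$
The first summand has $L^2$ norm $O(\gamma|v|)$. The second has variance
$$\tfrac12\mathrm{Tr}\,G^2=\tfrac12\sum_{i,j}\tilde g_i\tilde g_j(u_i\cdot u_j)^2\le\tfrac12\sum_i\tilde g_i^2\sum_j(u_i\cdot u_j)^2\le\tfrac12\|\tilde g\|_\pi^2.$$
This is the source of the constant $1/2$.

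In the series $\langle Q^2\rangle-\langle Q\rangle^2$, the coefficient of $\lambda^2$ is $|v|^2$ and that of $\lambda^4$ is $\mathbb EF_2^2+2\mathbb EF_1F_3$. By (14), $\mathbb EF_1F_3=O(\gamma S^2)$, and the coefficients of orders $6,\dots,T$ total $O(\gamma^2S^2)$ in absolute value. Hence
$$\mathcal T\big(\langle Q^2\rangle-\langle Q\rangle^2\big)\le-|v|^2+\tfrac12\|\tilde g\|_\pi^2+C\gamma S^2.\tag{15}$$

*The mean.* The series $\langle\Psi/\varphi\rangle\prec\sqrt kS/\gamma$ starts at order two. So $\Lambda_U(Q)=k\bar g+O(\gamma\sqrt kS)$, and
$$\Lambda_U(Q)^2/k\ge\tfrac12k\bar g^2-C\gamma^2S^2.\tag{16}$$

Insert (15) and (16) into (13). Since $1-1/k\ge1/2$, the total coefficient of $|v|^2$ is negative, and we discard that term. By (12),
$$\|\tilde g\|_\pi^2\le(1+\eta)\|g\|_\pi^2+2\eta k\bar g^2,$$
so the total coefficient of $k\bar g^2$ is negative as well. What remains is
$$\mathcal V\le\sum_j\Big(\big(\tfrac12+C\gamma\big)\pi_j+\frac{C\gamma\mu_j}{n^2}\Big)g_j^2.$$
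The bounds $\pi_j\le\min\{1,2\eta^2\mu_j\}$ and $\mu_j\le n$ complete the proof. ∎

**Theorem 5.5 (Main theorem).** There are absolute constants $\epsilon_0,C>0$ such that the following holds. Assume (1) with $\epsilon\le\epsilon_0$. For every query matrix $A$, every output $\mathbf w$ and every $\mathbf p>0$,
$$-\nabla^2\ln\Pi(\mathbf p)\succeq\mathrm{Diag}\Big(\frac{\beta_j-3/2-C\epsilon}{p_j^2}\Big).$$
In particular, the posterior is log-concave whenever $\beta_j\ge3/2+C\epsilon$ for all $j$.

*Proof.* Combine Lemma 4.1 with Theorem 5.4. ∎

**Remark 5.6.** Queries chosen adaptively from earlier noisy answers give the same likelihood, with $A$ the realized query matrix. So does discrete Gaussian noise on integer queries. The theorem covers both cases. Log-concavity also survives convex constraints on $\mathbf p$, such as symmetry or marginal homogeneity of a square table.

## 6 Inference with Private Counts

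In this section fix $\beta>3/2$, and assume (1) with $\epsilon$ below a sufficiently small constant depending only on $\beta$. Running times count real arithmetic operations and draws from standard distributions.

### 6.1 Monte Carlo Sampler: `PrivUrn`

> **Algorithm 1:** `PrivUrn`
>
> 1. Draw $n$ independent records with probabilities proportional to $\beta_j\exp((\mathbf w-na_1)\cdot a_j/\sigma^2)$.
> 2. Repeat the following step. Delete a uniformly random record, leaving counts $\mathbf x$. Add a record to cell $j$ with probability proportional to $(x_j+\beta_j)\exp(-|\mathbf w-A\mathbf x-a_j|^2/2\sigma^2)$.
> 3. Return the counts $\mathbf x$ and a draw $\mathbf p\sim\mathrm{Dirichlet}(\beta_1+x_1,\dots,\beta_d+x_d)$.

**Theorem 6.1.** If all $\beta_j\ge\beta$, the chain on tables in `PrivUrn` has spectral gap $\Omega_\beta(n^{-2})$. After $O_\beta(n^4+n^2\ln(1/\xi))$ steps, its output is within total variation distance $\xi$ of the posterior of $(\mathbf X,\mathbf p)$. Neither bound depends on $A$, $\mathbf w$, $m$ or $d$.

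*Proof.* All expectations are conditional on $\mathbf w$. The chain is reversible and positive semidefinite. Its Dirichlet form at a function $f(\mathbf X)$ is $\mathbb E\,\mathrm{Var}(f\mid Y_1,\dots,Y_{n-1})$.

First hold $\mathbf p$ fixed and consider $k$ records. Let $g_j=\mathbb E[f\mid Y_1=j]-\mathbb Ef$ and $\kappa=C\epsilon/\ln n$. By symmetry and Theorem 5.4,
$$\mathrm{Cov}(f,g\cdot\mathbf X)=k\,\mathrm{Var}(g_{Y_1}),\qquad\mathrm{Var}(g\cdot\mathbf X)\le(1+\kappa)k\,\mathrm{Var}(g_{Y_1}).$$
Cauchy–Schwarz gives $\mathrm{Var}(g_{Y_1})\le\frac{1+\kappa}k\mathrm{Var}f$. Revealing the records one at a time, we obtain
$$\frac{\mathbb E\big[\mathrm{Var}(f\mid \mathbf p,Y_1,\dots,Y_{n-1})\mid\mathbf p\big]}{\mathrm{Var}(f\mid\mathbf p)}\ge\prod_{k=2}^n\Big(1-\frac{1+\kappa}k\Big)=\frac1n\prod_{k=1}^{n-1}\Big(1-\frac\kappa k\Big)\ge\frac1{2n}.\tag{17}$$

Now let $\mathbf p$ follow its posterior. The Brascamp–Lieb inequality [BL76] states that $\mathrm{Var}F\le\mathbb E[\nabla F^\top(\nabla^2V)^{-1}\nabla F]$ under a density $e^{-V}$ with $\nabla^2V\succ0$ on a convex set. Apply it on the simplex to $F(\mathbf p)=\mathbb E[f\mid\mathbf p]$, for which $p_j\partial_jF=\mathrm{Cov}(f,X_j\mid\mathbf p)$. Theorem 5.5 and the bound $\mathrm{Cov}(\mathbf X\mid\mathbf p)\preceq2nI$ give
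$$\mathrm{Var}F\le\frac2{\beta-3/2}\,\mathbb E\sum_j\mathrm{Cov}(f,X_j\mid\mathbf p)^2\le\frac{4n}{\beta-3/2}\,\mathbb E\,\mathrm{Var}(f\mid\mathbf p).$$
Thus $\mathrm{Var}f=O_\beta(n)\,\mathbb E\,\mathrm{Var}(f\mid\mathbf p)$. Removing $\mathbf p$ from the conditioning can only increase an expected conditional variance, so (17) proves the gap.

The posterior of the records is obtained from the law in step 1 by reweighting with
$$\prod_j\frac{\beta_j(\beta_j+1)\cdots(\beta_j+x_j-1)}{\beta_j^{x_j}}\cdot e^{-|A\mathbf x-na_1|^2/2\sigma^2}\ \in\ \big[e^{-n^2/2},\,n!\big].$$
The starting law therefore has density at most $e^{n^2}$ with respect to the posterior, and the mixing bound follows from the gap. Step 3 samples $\mathbf p$ exactly given $\mathbf X$. ∎

The order $n^{-2}$ cannot be improved. For $A=0$, $d=2$ and $\beta_1=\beta_2=\beta$, the function $X_1-n/2$ has eigenvalue $1-2\beta/(n(n-1+2\beta))$.

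### 6.2 Estimating Parameters and Evidence

**Theorem 6.2.** Under the Dirichlet($\beta$) prior, each of the following can be computed in time $\mathrm{poly}(n,d,m,1/\xi)$, with failure probability at most $\xi$:

1. the evidence, and $L_n(\mathbf p,\mathbf w)$ for any given $\mathbf p$, within a factor $1\pm\xi$;
2. a point $\hat{\mathbf p}$ with $\Pi(\hat{\mathbf p})\ge(1-\xi)\max\Pi$.

*Proof.* For fixed $\mathbf p$, replace the factors $\beta_j$ and $x_j+\beta_j$ in steps 1 and 2 of Algorithm 1 by $p_j$. By (17) and the same bound on the starting law, this samples $\mathbf X$ given $(\mathbf p,\mathbf w)$ in polynomial time.

For part 1 we use the reduction of [JVV86]. By sampling, find a cell $j$ with $\Pr[Y_1=j\mid\mathbf p,\mathbf w]\ge1/(2d)$, and estimate this probability within a factor $1\pm\xi/(4n)$. By (2), this reduces $L_n(\mathbf p,\mathbf w)$ to $L_{n-1}(\mathbf p,\mathbf w-a_j)$. Repeat until no records remain. The evidence obeys the same recursion, with $\beta_j/\sum_i\beta_i$ in place of $p_j$ and with $\beta_j$ increased by one in the smaller problem. Theorem 6.1 supplies the samples.

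For part 2, $\partial_j\ln\Pi=(\mu_j+\beta-1)/p_j$. The maximizer therefore satisfies
$$p_j=\frac{\mu_j+\beta-1}{n+d(\beta-1)}\ge\frac1{2n+d}.$$
On the part of the simplex where these lower bounds hold, $\ln\Pi$ is concave and its gradient is polynomially bounded. Sampling estimates that gradient to any inverse polynomial accuracy. Projected gradient ascent with averaging then finds $\hat{\mathbf p}$ in polynomially many steps. ∎

### 6.3 Monte Carlo Test: `BayesGOF`

To test $H_0:\mathbf p=\mathbf p^0$, we use the Monte Carlo calibration of [GLRV16] with the Bayes factor as the statistic. Let $\mathcal B(\mathbf w)$ be the evidence divided by $L_n(\mathbf p^0,\mathbf w)$. Theorem 6.2 provides an estimate $\hat{\mathcal B}$ that is within a factor $1\pm\rho$, except with probability $\rho$.

> **Algorithm 2:** `BayesGOF`
>
> 1. Simulate $k=\lceil\rho^{-3}\rceil$ releases under $H_0$.
> 2. Compute $\hat{\mathcal B}$ independently for these and for the observed release, breaking ties at random.
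> 3. Reject if the observed value exceeds the $\lceil(k+1)(1-\alpha)\rceil$th smallest simulated value.

**Corollary 6.3.** Let $\rho$ be a small constant times $\alpha\xi$. Then `BayesGOF` runs in time $\mathrm{poly}(n,d,m,1/\alpha,1/\xi)$ and has Type I error at most $\alpha$. Its power, averaged over the Dirichlet($\beta$) prior, is within $\xi$ of the best achievable from $\mathbf W$ with Type I error at most $\alpha$.

*Proof.* Under $H_0$ the $k+1$ values are exchangeable, which bounds the Type I error.

Let $\phi$ be the test that thresholds $\hat{\mathcal B}$, with the same tie-breaking, at the value $c$ giving size exactly $\alpha-\rho$. By Chebyshev's inequality, `BayesGOF` rejects whenever $\phi$ does, outside an event of probability $O(\rho)$ determined by the simulations. Since $\mathbb E_0\mathcal B=1$, Markov's inequality gives $c=O(1/\alpha)$.

Let $\psi$ be any test of size at most $\alpha-\rho$. Since $(\psi-\phi)(\hat{\mathcal B}-c)\le0$, its advantage in average power is
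$$\mathbb E_0[(\psi-\phi)\mathcal B]\le\mathbb E_0[(\psi-\phi)(\mathcal B-c)]\le\rho+\rho(1+c)=O(\rho/\alpha).$$
Any test of size at most $\alpha$, multiplied by $1-\rho/\alpha$, is such a $\psi$. ∎

## 7 Sharpness Results

### 7.1 Fewer Pseudo-Counts

Let $(V,E)$ be a graph with no isolated vertices and maximum cut size $\mathrm{mc}$. Let $R$ and $M$ be positive integers. We build an instance with counting queries as follows.

- Each vertex $v$ has two cells $v^0,v^1$. The query $x_{v^0}+x_{v^1}$ has released answer $M$.
- Each ordered pair $(u,v)$ with $uv\in E$ has $R$ cells. For each such cell $c$, the query $x_c+x_{u^0}+x_{v^1}$ has released answer $2M$.

Thus $m=|V|+2R|E|$, $d=m+|V|$ and $\Delta\le\sqrt d$. Let $n=mM$. For $\vartheta\in(0,1)$, give each table $\mathbf x$ of $n$ records the weight
$$\Omega(\mathbf x)=e^{-|\mathbf w-A\mathbf x|^2/2\sigma^2}\prod_j(x_j+1)^{-\vartheta}.$$

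**Lemma 7.1.** If $1\le\sigma\le d$ and $M\ge d^3$ is sufficiently large, then both $\ln\max_{\mathbf x}\Omega(\mathbf x)$ and $\ln\sum_{\mathbf x}\Omega(\mathbf x)$ equal
$$-\vartheta\,(d-R\cdot\mathrm{mc})\ln n+O(|V|\ln n+d\ln d).$$

*Proof.* For a set $S\subseteq V$, put $x_{v^0}=M\mathbf 1\{v\in S\}$ and solve $A\mathbf x=\mathbf w$. The result is a nonnegative table with $n$ records. The cells of $(u,v)$ are empty when $u\in S$ and $v\notin S$. Taking a maximum cut gives the lower bound.

For the upper bound, take any table. Let $\mathbf e=A\mathbf x-\mathbf w$ and $S=\{v:x_{v^0}\ge M/2\}$. Suppose that $\|\mathbf e\|_\infty\le M/8$. Then every cell of a pair $(u,v)$ with $u\notin S$ or $v\in S$ contains at least $M/8$ records. This accounts for all but at most $R\cdot\mathrm{mc}+2|V|$ cells. If instead $\|\mathbf e\|_\infty>M/8$, then $e^{-|\mathbf e|^2/4\sigma^2}\le n^{-d}$. In both cases
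$$\Omega(\mathbf x)\le e^{-|\mathbf e|^2/4\sigma^2}(8m)^d\,n^{-\vartheta(d-R\cdot\mathrm{mc})+2|V|}.$$
A table is determined by $\mathbf e\in\mathbb Z^m$ and the counts $x_{v^0}$. So for every $\sigma\ge1$,
$$\sum_{\mathbf x}e^{-|\mathbf e|^2/4\sigma^2}\le(n+1)^{|V|}(5\sigma)^m.\tag{18}$$
Summing over tables proves the lemma. ∎

**Theorem 7.2.** For each fixed $\beta\in(0,3/2)$ there is $c>0$ such that the following hold. They hold for counting queries, with $n$ given in unary, and even when $\sigma\ge n^c\Delta$.

1. If $1\le\beta<3/2$, it is NP-hard to approximate $\max\Pi$ within a factor $n^{cd}$.
2. If $\beta<1$, it is NP-hard to approximate the evidence within a factor $n^{cd}$.
3. If $1\le\beta<3/2$, there are instances with arbitrarily large $n$ in which $\Pi$ has a nonconvex superlevel set.

*Proof.* For part 1, put $b=\beta-1$ and $\vartheta=1/2-b$. By Stirling's formula,
$$\max_{\mathbf p}\ n!\prod_j\frac{p_j^{x_j+b}}{x_j!}=c_{n,d}\,e^{O(d)}\prod_j(x_j+1)^{-\vartheta},\qquad c_{n,d}=n!\Big(\frac e{n+db}\Big)^{n+db}.\tag{19}$$
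Up to a factor $e^{O(d)}$, the quantity $\max\Pi/c_{n,d}$ therefore lies between $\max\Omega$ and $\sum\Omega$.

For part 2, put $\vartheta=1-\beta$. The prior probability of a table is an explicit constant times $\prod_j\Gamma(x_j+\beta)/x_j!$, where $\Gamma$ is the gamma function. So the evidence is an explicit constant times $e^{O_\beta(d)}\sum\Omega$.

In both cases take $\sigma=d$ and $M=d^h$ for a large constant $h$. We have $|V|\le2|E|$ and $d\le6R|E|$. By Lemma 7.1, an approximation within $n^{cd}$ determines $\mathrm{mc}$ up to an additive error
$$O_\beta\big(|E|\,(1/R+1/h+c)\big).$$
Since $\mathrm{mc}\ge|E|/2$, suitable constants $R,h,c$ make the relative error less than one percent. That approximation is NP-hard [Hås01]. Moreover $\sigma/\Delta\ge\sqrt d\ge n^{1/(2h+2)}$.

For part 3, take a single edge $uv$ and fix $R\ge3/\vartheta$, where $\vartheta=3/2-\beta$. Let $n\to\infty$ with $\sigma=n^{1/(2m)}$. Consider the maximizers in (19) for the tables given by $S=\{u\}$ and $S=\{v\}$. At both, $\Pi$ is at least a constant times $n^{(1-d)/2+3}$.

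At their midpoint all cell probabilities are bounded away from zero. Every table then has probability $O(n^{(1-d)/2})$, with a constant depending on $d$. By (18), $\Pi=O(n^{(1-d)/2+5/2})$ at the midpoint. ∎

### 7.2 Less Noise

**Theorem 7.3.** Fix any $\beta$. For all large odd $n$ there is a single query on four cells, with $\Delta=1+2/\sqrt n$, and an output for which the posterior fails to be log-concave whenever $1\le\sigma^2\le(\ln n)/40$.

*Proof.* Index the cells by $(u,v)\in\{0,1\}\times\{\pm1\}$ and let $a_{(u,v)}=u+v/\sqrt n$. Take $\mathbf p$ uniform, $w=n/2$ and $g_{(u,v)}=v$. The exact answer to the query is $t+t'$, where $t=g\cdot\mathbf X/\sqrt n$ and $t'$ is an independent Binomial$(n,1/2)$ variable.

For half-integers $k$, the ratio of $\Pr[t'=n/2+k]$ to its maximum is $1-O(k^2/n)$. Put $\varsigma=e^{-2\pi^2\sigma^2}$, so that $n^{-1/2}\le\varsigma\le e^{-2\pi^2}$. By Poisson summation, conditioning on $w$ reweights $t$ by an even function of the form
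$$1-2\varsigma\cos(2\pi t)+e(t)+O\big((\sigma^2+t^2)/n\big),\qquad|e(t)|\le3\varsigma^4.$$
Before conditioning, $\mathbb Et^2=1$ and $\mathbb E[(t^2-1)\cos2\pi t]\to-4\pi^2e^{-2\pi^2}$. Hence, for some absolute $c>0$ and all large $n$,
$$\mathrm{Var}(g\cdot\mathbf X\mid\mathbf p,w)-n\ \ge\ cn\varsigma-O(\sigma^2)\ \longrightarrow\ \infty.$$
The direction $(p_jg_j)_j$ is tangent to the simplex. By Lemma 4.1, the second derivative of $\ln\Pi$ in this direction is the left side minus $4(\beta-1)$. This is positive for large $n$. ∎

## 8 Conclusion

For Gaussian releases with $\delta\le1/n$ and small $\epsilon$, half a pseudo-count per cell separates an NP-hard estimation problem from a convex one. Above this threshold, the exact posterior of the population can be sampled, integrated and maximized in polynomial time for any set of linear queries.

Three questions remain open. We have not decided log-concavity at exactly $\beta=3/2$, or the complexity of sampling for $1\le\beta\le3/2$. Our algorithms also do not cover nonconvex models such as independence when the number of parameters grows.
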